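\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Order of the Noise Floor of Curvature-Aware Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curvature-aware Adam, an optimizer designed for Physics-Informed Neural Networks, adds to each stochastic gradient a gradient-difference correction whose strength is set by a secant gate. Its existing guarantee leaves a noise floor proportional to the total gradient variance. We determine the true worst-case order of this floor. Let $\omega\le1$ be the effective correction strength, $G$ the gradient bound, $\delta$ the denominator offset, and $\nu$ the largest mean absolute size of the noise in a single direction. As the stepsize tends to zero, the smallest floor attainable by tuning Adam's two averaging parameters is
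$\Theta(\min\{G^2,\omega^2\nu^2(1+G/\delta)\})$.
In particular, it is bounded in terms of the top eigenvalue of the noise covariance rather than its trace. The upper bound holds for every bounded gate, and the lower bound holds for the secant gate itself. We also prove that suitable smoothing of the gradient difference removes the floor and yields the optimal $O(\epsilon^{-4})$ complexity, with one sample per step and without bounded gradients.
\end{abstract}

\section{Introduction}

Physics-Informed Neural Networks (PINNs) solve differential equations by minimizing sampled residuals~\cite{raissi}. The resulting objectives are often badly conditioned~\cite{rathore}, which has encouraged the use of inexpensive curvature information inside first-order methods. An, Si, Ma, and Yan~\cite{source} recently proposed curvature-aware Adam (CA-Adam). It feeds Adam~\cite{adam} a gradient corrected by a multiple of recent gradient differences. The multiple, called the gate, is a function of a secant curvature estimate.

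The main theorem of~\cite{source} treats a simplified recursion, without smoothing of the differences, bias correction, or weight decay. For a smooth objective with initial gap $\Delta$, stochastic gradients bounded by $G$ with variance $\sigma^2$, and stepsize $\eta$, it gives
\begin{equation}\label{eq:old}
\frac1T\sum_{k=0}^{T-1}\E\|\nabla F(\theta_k)\|^2\le\frac{C_1(\Delta+G^2)}{\eta T}+C_2\eta+C_3\sigma^2 .
\end{equation}
The proof yields $C_3=12(1+8\alpha^2)(1+(1+4\alpha)G/\delta)$, where $\alpha$ is the nominal gate level and $\delta$ is Adam's offset. No choice of hyperparameters brings the last term below $12\sigma^2$. This leaves open how much of the floor is real, and whether the method can reach stationarity at a fixed batch size.

Related methods are better understood. Adam can fail to converge~\cite{reddi}, but its error vanishes when $\beta_1$ tends to one~\cite{guo} or when $\beta_2$ does~\cite{defossez}. It attains $O(\epsilon^{-4})$ complexity without bounded gradients~\cite{wang}, and recent analyses also relax smoothness~\cite{jin}. Adan~\cite{adan} uses gradient differences with fixed coefficients, and MARS~\cite{mars} evaluates both gradients of a difference on one sample. These results do not cover the secant gate, which is computed from the same noisy difference that it multiplies. General analyses of biased gradients~\cite{ajalloeian,surendran} take a bound on the bias as a hypothesis. For other gates based on momentum alignment, there is a counterexample for Cautious Adam~\cite{mgup} and an example of bias at a frozen iterate~\cite[Appendix H]{agam}. Both use skewed noise. We know of no matching upper and lower bounds for the floor caused by such a gate.

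We prove such bounds for CA-Adam. Write $\beta_a$ for the smoothing parameter, $\omega=\alpha(1-\beta_a)$, and $\nu$ for the directional noise level defined in Assumption~\ref{as:oracle}. Our contributions are the following.
\begin{itemize}
\item We replace $C_3\sigma^2$ by a multiple of $\omega^2\nu^2$, plus a term that vanishes when either $\beta_1$ or $\beta_2$ tends to one. This holds for every bounded gate, with smoothing and bias correction allowed. One can always take $\nu\le\sigma$, and $\nu^2\le\sigma^2/d$ for isotropic noise in dimension $d$.
\item We remove the bounded-gradient assumption for the expected gradient norm. With $\beta_a=\beta_1$, the method attains the optimal stochastic complexity for every gate level $\alpha$.
\item We prove a lower bound for the secant gate that matches our floor jointly in $\omega\le1$, $\nu$, $G$, and $\delta$. It holds for all $\beta_1,\beta_2,\beta_a$ and all sufficiently small stepsizes.
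\item We show that the simplified recursion of~\cite{source} already fails on a one-dimensional convex problem with independent symmetric noise, under a tuning for which Adam converges.
\end{itemize}
Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:why} explains how the gate turns noise into drift. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} proves the lower bound.

\section{Curvature-Aware Adam}\label{sec:alg}

Let $g_k$ be a stochastic gradient of $F:\mathbb R^d\to\mathbb R$ at $\theta_k$. Fix $\beta_1,\beta_2,\beta_a\in[0,1)$, $\eta,\delta>0$, and $\alpha\ge0$. Starting from a deterministic $\theta_0$, with $m_{-1}=v_{-1}=a_0=0$, the method computes
\begin{align*}
a_k&=\beta_aa_{k-1}+(1-\beta_a)(g_k-g_{k-1})\quad(k\ge1), & \tilde g_k&=g_k+\alpha_ka_k,\\
m_k&=\beta_1m_{k-1}+(1-\beta_1)\tilde g_k, & v_k&=\beta_2v_{k-1}+(1-\beta_2)\tilde g_k^2,\\
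D_k&=\operatorname{diag}\big(1/(\sqrt{\hat v_k}+\delta)\big), & \theta_{k+1}&=\theta_k-\eta D_k\hat m_k .
\end{align*}
With bias correction, $\hat m_k=m_k/(1-\beta_1^{k+1})$ and $\hat v_k=v_k/(1-\beta_2^{k+1})$. Without it, $\hat m_k=m_k$ and $\hat v_k=v_k$. Our theorems cover both versions. The \emph{secant gate} of~\cite{source} is
\begin{equation}\label{eq:gate}
\alpha_k=\alpha(1+t_k),\qquad t_k=\tanh(-\kappa_k),\qquad \kappa_k=\frac{\ip{s_k}{g_k-g_{k-1}}}{\|s_k\|^2},\qquad s_k=\theta_k-\theta_{k-1},
\end{equation}
with $\alpha_k=0$ if $k=0$ or $s_k=0$. With bias correction, this is Algorithm~1 of~\cite{source} with a constant stepsize and zero weight decay. Without it and with $\beta_a=0$, it is the \emph{simplified recursion} to which~\eqref{eq:old} applies. Throughout,
\[
b:=1-\beta_1,\qquad \omega:=\alpha(1-\beta_a),\qquad \nabla_k:=\nabla F(\theta_k),\qquad \xi_k:=g_k-\nabla_k .
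\]

\section{Why momentum does not average out the gate}\label{sec:why}

With a constant coefficient, the noise in consecutive gradient differences telescopes. The secant gate breaks this cancellation. For small steps, $\kappa_k$ is dominated by noise, and the gate keeps a difference precisely when it reinforces the current motion. The iterate can then climb a slope for an exponentially long time.

\begin{proposition}[Uphill drift on a convex problem]\label{prop:1d}
Consider the simplified recursion with $0<\alpha\le1$. For $L,\sigma>0$, let $\mu=\alpha\sigma/4$ and
\[
F'(x)=\min\{\max\{Lx,-\mu\},2\sigma\},\qquad \theta_0=3\sigma/L,\qquad g_k=F'(\theta_k)+\sigma r_k,
\]
where the $r_k$ are independent uniform signs. Suppose $\eta\le\delta b/(60(1+2L))$. With probability at least $1-T\exp(-\alpha^2/(3200b))$,
\[
F'(\theta_k)=-\mu\qquad\text{whenever}\qquad 1+\frac1b+\frac{32(\delta+15\sigma)}{\alpha L\eta}\le k\le T .
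\]
\end{proposition}

\begin{proof}
We have $|\tilde g_k|\le15\sigma$, so $(1+2L)|s_k|\le\sigma b/4$. In particular, $F'(\theta_k)=2\sigma$ for $k\le1/b$. Put $y_k=g_k-g_{k-1}$. If $m_{k-1}>0$, then $s_k<0$ and
$t_ky_k=|y_k|\tanh(|y_k|/|s_k|)\ge|y_k|-|s_k|$. Hence $\alpha_ky_k\ge2\alpha(y_k)_+-\alpha|s_k|$, and
\begin{equation}\label{eq:1d}
\tilde g_k\ge F'(\theta_k)+\sigma Y_k-\mu,\qquad Y_k:=r_k+2\alpha(r_k-r_{k-1})_+,\qquad \sigma\E Y_k=4\mu .
\end{equation}
Since $\tilde g_0\ge\sigma$, induction gives $m_k>0$ for $k\le1/b$.

Let $Z_k=2\mu b\beta_1^k+\sum_{j=1}^kb\beta_1^{k-j}(\sigma Y_j-2\mu)$. For $k>1/b$, its mean is $2\mu(1-\beta_1^{k+1})\ge\mu$. Changing $r_j$ changes $Y_j$ by at most $6$ and $Y_{j+1}$ by at most $4$. The squared bounded differences of $Z_k$ therefore sum to at most $100\sigma^2b$, and McDiarmid's inequality gives $\PP(Z_k<\mu/2)\le\exp(-\alpha^2/(3200b))$.

Outside the union of these events, \eqref{eq:1d} and induction give $m_k\ge Z_k\ge\mu/2$ for $1/b<k<T$. Each of these steps moves left by at least $\eta\mu/(2(\delta+15\sigma))$. A total displacement of $4\sigma/L$ reaches the region where $F'=-\mu$.
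\end{proof}

Take $b$ and $\eta$ of order $T^{-1/2}$, subject to the condition above. On this fixed problem, the left side of~\eqref{eq:old} then has lower limit at least $\alpha^2\sigma^2/16$. With the same tuning and $\beta_a=\beta_1$, Theorem~\ref{thm:main} will bound it by $O(T^{-1/2})$.

\subsection{The role of smoothing}

Let $p_i=(1-\beta_a)\beta_a^{i-1}$ for $i\ge1$. Define $\bar\xi_{-1}=\xi_0$ and $\bar\xi_k=\beta_a\bar\xi_{k-1}+(1-\beta_a)\xi_k$, so that
\[
\bar\xi_{k-1}=\sum_{i=1}^kp_i\xi_{k-i}+\beta_a^k\xi_0 .
\]
The sequence $(1-\beta_a)(\xi_k-\bar\xi_{k-1})$ obeys the recursion for $a_k$ with $\xi$ in place of $g$. With $\gamma_k=\alpha_k/\alpha$ (zero if $\alpha=0$), linearity gives $\tilde g_k=\nabla_k+\alpha_ka_k^\nabla+\tilde\xi_k$, where
\begin{equation}\label{eq:split}
a_k^\nabla:=\sum_{i=1}^kp_i(\nabla_{k-i+1}-\nabla_{k-i}),\qquad \tilde\xi_k:=\xi_k+\omega\gamma_k(\xi_k-\bar\xi_{k-1}).
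\end{equation}
The curvature signal $a_k^\nabla$ is a moving average of exact gradient differences and enters with strength $\alpha$. The gated noise enters only with strength $\omega$.

\section{Convergence Analysis for Bounded Gates}\label{sec:upper}

Let $\cF_k$ be the history up to and including iteration $k$, with $\cF_{-1}$ trivial. In this section, $\alpha_k$ is any $\cF_k$-measurable scalar with $|\alpha_k|\le2\alpha$. We write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$ and $\|x\|_D^2=\ip{x}{Dx}$.

\begin{assumption}[Smoothness]\label{as:smooth}
The gradient of $F$ is $L$-Lipschitz, and $\Delta:=F(\theta_0)-\inf F<\infty$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:oracle}
For every $k$ and every unit vector $u$,
\[
\E[\xi_k\mid\cF_{k-1}]=0,\qquad \E[\|\xi_k\|^2\mid\cF_{k-1}]\le\sigma^2,\qquad \E[|\ip u{\xi_k}|\mid\cF_{k-1}]\le\nu .
\]
\end{assumption}

\begin{assumption}[Bounded gradients]\label{as:G}
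Almost surely, $\|g_k\|\le G$ for every $k$.
\end{assumption}

The condition involving $\nu$ is no restriction, since $\nu=\sigma$ always works. So does $\nu=\sqrt{\lambda_{\max}}$, if $\lambda_{\max}$ bounds the eigenvalues of the conditional covariances. We take $\nu\le\sigma$, and $\sigma\le G$ when Assumption~\ref{as:G} is in force. The noise conditions of~\cite{source} are written conditionally on $\theta_k$. Ours are conditional on the past, which is equivalent when each step draws a fresh independent mini-batch.

Write $\hat m_k=\sum_{j=0}^kw_{kj}\tilde g_j$ and $\hat v_k=\sum_{j=0}^kq_{kj}\tilde g_j^2$, and let $b_k=b+1/(k+1)$. Since $b/(1-\beta_1^{k+1})\le b_k$, both versions of the method satisfy
\begin{equation}\label{eq:w}
0\le w_{kj}\le b_k\beta_1^{k-j},\qquad 0\le1-\sum_{j=i}^kw_{kj}\le\beta_1^{k-i+1},\qquad \sum_jw_{kj}^2\le b_k .
\end{equation}
As $w_{kj}\le b\beta_1^{k-j}+1/(k+1)$, Young's convolution inequality and Hardy's inequality show that the triangular matrix $(w_{kj})$ has norm at most $1+2=3$ on $\ell^2$. We decompose the momentum error as
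\[
\hat m_k-\nabla_k=h_k+n_k,\qquad h_k:=\sum_jw_{kj}(\nabla_j+\alpha_ja_j^\nabla)-\nabla_k,\qquad n_k:=\sum_jw_{kj}\tilde\xi_j,
\]
and set
\[
\Lambda:=\frac1b+6\alpha,\qquad A:=1+11\alpha\sqrt{1-\beta_a},\qquad \bar b:=b+\frac{1+\log T}T,\qquad K:=1+\frac{(1+4\omega)G}\delta .
\]

\begin{lemma}[Lag of the momentum]\label{lem:lag}
Under Assumption~\ref{as:smooth}, with $\mathcal S^2=\sum_{k=1}^T\|s_k\|^2$, every path satisfies
\[
\Big(\sum_{k<T}\|h_k\|^2\Big)^{1/2}\le\sqrt{2L\Delta/b}+L\Lambda\mathcal S .
\]
\end{lemma}

\begin{proof}
Summation by parts and~\eqref{eq:w} give
\begin{equation}\label{eq:h}
\|h_k\|\le\beta_1^{k+1}\|\nabla_0\|+L\sum_{i=1}^k\beta_1^{k-i+1}\|s_i\|+2\alpha\sum_jw_{kj}\|a_j^\nabla\| .
\end{equation}
We have $\|\nabla_0\|^2\le2L\Delta$, and $\sum_{j<T}\|a_j^\nabla\|^2\le L^2\mathcal S^2$ by~\eqref{eq:split}. The three terms thus have $\ell^2$ norms at most $\sqrt{2L\Delta/b}$, $L\mathcal S/b$, and $6\alpha L\mathcal S$.
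\end{proof}

The next lemma uses the fact that a bounded scalar weight shifts a mean by at most a directional moment. This principle is familiar from robust mean estimation~\cite{resilience}. We apply it at each lag separately, because the gate is also correlated with earlier noise.

\begin{lemma}[Gated noise]\label{lem:noise}
Under Assumption~\ref{as:oracle},
\[
\Big(\frac1T\sum_{k<T}\E\|n_k\|^2\Big)^{1/2}\le4\omega\nu+A\sigma\sqrt{\bar b}.
\]
\end{lemma}

\begin{proof}
For $0\le i\le k$, let $Z_{k,i}=\sum_{j=i}^kw_{kj}\gamma_j\xi_{j-i}$. By~\eqref{eq:split},
\begin{equation}\label{eq:n}
n_k=\sum_jw_{kj}\xi_j+\omega Z_{k,0}-\omega\sum_{i=1}^kp_iZ_{k,i}-\omega\sum_jw_{kj}\gamma_j\beta_a^j\xi_0 .
\end{equation}
Fix $i$ and put $\mu_j=\E[\gamma_j\xi_{j-i}\mid\cF_{j-i-1}]$. Every unit vector $u$ satisfies $\ip u{\mu_j}\le2\nu$, so $\|\mu_j\|\le2\nu$. The remainder $\gamma_j\xi_{j-i}-\mu_j$ is $\cF_j$-measurable, is centered given $\cF_{j-i-1}$, and has second moment at most $4\sigma^2$. Remainders whose indices differ by more than $i$ are therefore orthogonal. Splitting the indices into residue classes modulo $i+1$ and applying Cauchy--Schwarz gives
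\[
\|Z_{k,i}\|_{L^2}\le2\nu+2\sigma\sqrt{(i+1)b_k}.
\]
By Jensen's inequality, $\sum_ip_i\sqrt{i+1}\le\sqrt{2/(1-\beta_a)}$. The first three terms of~\eqref{eq:n} therefore have total $L^2$ norm at most $4\omega\nu+(1+5\alpha\sqrt{1-\beta_a})\sigma\sqrt{b_k}$.

Since $(w_{kj})$ has norm at most $3$, the second moments of the last term sum over $k$ to at most $36\omega^2\sigma^2/(1-\beta_a)=36\alpha^2(1-\beta_a)\sigma^2$. Minkowski's inequality finishes the proof, because both $T^{-1}\sum_{k<T}b_k$ and $T^{-1}$ are at most $\bar b$.
\end{proof}

We combine these estimates through the moving-average descent argument of Guo et al.~\cite{guo}. In part (b), the preconditioner is removed by Cauchy--Schwarz, in the manner of~\cite{ward,wang}.

\begin{theorem}[Convergence for every bounded gate]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:oracle} hold, and let $\eta\le\eta_*:=\delta/(4L\Lambda)$. For $T\ge1$, define
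\[
R:=\frac{4\delta\Delta}{\eta T}+4A^2\sigma^2\Big(1-\beta_1+\frac{1+\log T}T\Big)+64\,\omega^2\nu^2 .
\]
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:G},
\[
\frac1T\sum_{k<T}\E\|\nabla F(\theta_k)\|^2\le KR .
\]
\item[(b)] Without Assumption~\ref{as:G},
\[
\frac1T\sum_{k<T}\E\|\nabla F(\theta_k)\|\le\sqrt{\Big(1+\frac{(1+4\omega)\sigma}\delta\Big)R}+\frac{2(1+4\alpha)}{(1-\beta_2)\delta}R .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Smoothness and polarization in the norm $\|\cdot\|_{D_k}$ give
\[
F(\theta_{k+1})\le F(\theta_k)-\frac\eta2\|\nabla_k\|_{D_k}^2-\frac\eta2\|\hat m_k\|_{D_k}^2+\frac\eta2\|h_k+n_k\|_{D_k}^2+\frac L2\|s_{k+1}\|^2 .
\]
Since $D_k\preceq I/\delta$, we have $\eta\|\hat m_k\|_{D_k}^2\ge\delta\|s_{k+1}\|^2/\eta$. Multiply by $2\delta/\eta$, sum over $k<T$, and apply Lemma~\ref{lem:lag}:
\[
\delta\sum_{k<T}\|\nabla_k\|_{D_k}^2\le\frac{2\delta\Delta}\eta+\frac{8L\Delta}b-\Big(\frac{\delta^2}{\eta^2}-\frac{L\delta}\eta-4L^2\Lambda^2\Big)\mathcal S^2+2\sum_{k<T}\|n_k\|^2 .
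\]
For $\eta\le\eta_*$, the expression in parentheses is nonnegative and $8L/b\le2\delta/\eta$. Lemma~\ref{lem:noise} now yields
\begin{equation}\label{eq:energy}
\frac\delta T\sum_{k<T}\E\|\nabla_k\|_{D_k}^2\le R .
\end{equation}
Under Assumption~\ref{as:G}, $a_k/(1-\beta_a)$ is the difference between $g_k$ and a convex combination of stochastic gradients. Hence $\|\tilde g_k\|\le(1+4\omega)G$ and $\delta D_k\succeq I/K$. This proves (a).

For (b), let $\mathcal G=T^{-1}\sum_{k<T}\E\|\nabla_k\|$. This is finite, since the iterates are square integrable by induction. With $V_k=\sum_jq_{kj}\|\tilde g_j\|^2$, we have $D_k\succeq I/(\delta+\sqrt{V_k})$. Since $q_{kj}\le\beta_2^{k-j}$,
\[
\sqrt{V_k}\le\Big(\sum_jq_{kj}\|\tilde\xi_j\|^2\Big)^{1/2}+\sum_{j\le k}\beta_2^{(k-j)/2}\big(\|\nabla_j\|+2\alpha\|a_j^\nabla\|\big).
\]
By~\eqref{eq:split}, $\|\tilde\xi_j\|_{L^2}\le(1+4\omega)\sigma$ and $\sum_{j<T}\|a_j^\nabla\|\le2\sum_{j<T}\|\nabla_j\|$. As $\sum_jq_{kj}\le1$, the average of $\E\sqrt{V_k}$ is at most $(1+4\omega)\sigma+B\mathcal G$, where $B=2(1+4\alpha)/(1-\beta_2)$. Cauchy--Schwarz and~\eqref{eq:energy} give
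\[
\mathcal G^2\le\frac R\delta\big(\delta+(1+4\omega)\sigma+B\mathcal G\big).
\]
Solving this quadratic inequality proves (b).
\end{proof}

Part (a) implies a bound of the form~\eqref{eq:old} for every $\eta$. Indeed, $\nu\le\sigma$ and $\bar b\le2$, while for $\eta>\eta_*$ the left side is at most $G^2\le G^2\eta/\eta_*$. Unlike~\eqref{eq:old}, the new bound can be driven to zero.

\begin{corollary}[Optimal rate with smoothing]\label{cor:rate}
Suppose $\Delta,\sigma>0$. Choose $\beta_a=\beta_1=1-\min\{1,\sqrt{L\Delta/(\sigma^2T)}\}$ and $\eta=\eta_*$. Then, for every $\alpha$, $\beta_2$, and $\delta$, Theorem~\ref{thm:main} holds with
\[
R\le C\Big(\sigma\sqrt{\frac{L\Delta}T}+(1+\alpha^2)\frac{L\Delta+\sigma^2(1+\log T)}T\Big),
\]
where $C$ is an absolute constant.
\end{corollary}

\begin{proof}
Substitute $\omega=\alpha b$, $A^2\le2+242\alpha^2b$, $b^2\sigma^2\le L\Delta/T$, and $1/b\le1+\sigma\sqrt{T/(L\Delta)}$ into the definition of $R$.
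\end{proof}

Thus $O(\epsilon^{-4})$ samples give expected gradient norm at most $\epsilon$ at a uniformly chosen iterate, with no dependence on $d$. For $\delta\ge\sigma$ and small $\epsilon$, the count is $O(L\Delta\sigma^2\epsilon^{-4})$ with an absolute constant. Under smoothness and bounded variance, every algorithm needs $\Omega(L\Delta\sigma^2\epsilon^{-4})$ samples in the worst case~\cite{arjevani}.

The floor $\omega^2\nu^2$ can also be reached with $\beta_1$ fixed, by letting $\beta_2$ approach one. The proof compares the preconditioner with an earlier one, a standard device for Adam~\cite{defossez}.

\begin{theorem}[Convergence with fixed momentum]\label{thm:fixed}
Under Assumptions~\ref{as:smooth}--\ref{as:G}, for all $\eta>0$ and $T\ge1$,
\[
\frac1T\sum_{k<T}\E\|\nabla F(\theta_k)\|^2\le16K\omega^2\nu^2+C\Big(\frac\Delta{\eta T}+\eta+\sqrt{1-\beta_2}+\frac1{\sqrt T}\Big),
\]
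where $C$ depends only on $L,G,\delta,\alpha,\beta_1,\beta_a$.
\end{theorem}

\begin{proof}
We have $\|s_k\|\le C\eta$, so $\|h_k\|\le C(\eta+\beta_1^{k+1})$ by~\eqref{eq:h}. Put $u_k=D_k\nabla_k$, $u_{-1}=0$, and $\tau_k=\eta+\sqrt{1-\beta_2}+(k+1)^{-1/2}$. For $k\ge1$, $\hat v_k-\hat v_{k-1}=q_{kk}(\tilde g_k^2-\hat v_{k-1})$ with $q_{kk}\le1-\beta_2+1/(k+1)$. Using $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, we get $\|u_k-u_{k-1}\|\le C\tau_k$, which also holds for $k=0$.

Consequently, $\|u_k-u_{l-1}\|\le C(k-l+1)\tau_l$ for $l\le k$. Since $u_{l-1}$ is $\cF_{l-1}$-measurable,
\[
|\E\ip{u_k}{\xi_l}|\le C(k-l+1)\tau_l,\qquad \E|\ip{u_k}{\xi_l}|\le\nu\E\|u_k\|+C(k-l+1)\tau_l .
\]
By~\eqref{eq:n}, $n_k=\sum_l(w_{kl}+W_{kl})\xi_l$ for random scalars satisfying
\[
|W_{kl}|\le2\omega\Big(w_{kl}+\sum_{j=l+1}^kw_{kj}p_{j-l}+\mathbf 1_{\{l=0\}}\sum_jw_{kj}\beta_a^j\Big).
\]
These deterministic bounds sum over $l$ to at most $4\omega$. Each of them, and each $w_{kl}$, is at most $C\rho^{k-l}$, where $\rho=(1+\max\{\beta_1,\beta_a\})/2$. Therefore
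\[
|\E\ip{u_k}{n_k}|\le4\omega\nu\E\|u_k\|+C\sum_{l\le k}(k-l+1)\rho^{k-l}\tau_l .
\]
Moreover, $4\omega\nu\|u_k\|\le\frac12\|\nabla_k\|_{D_k}^2+8\omega^2\nu^2/\delta$. Insert these estimates into the expectation of
\[
F(\theta_{k+1})\le F(\theta_k)-\eta\|\nabla_k\|_{D_k}^2-\eta\ip{u_k}{h_k+n_k}+C\eta^2 .
\]
Summing over $k<T$ and using $\delta D_k\succeq I/K$ proves the claim.
\end{proof}

\begin{remark}
If single samples have noise covariance $\Sigma$, the batch size that makes the gate floor small is proportional to $\lambda_{\max}(\Sigma)$, whereas~\eqref{eq:old} requires one proportional to $\operatorname{tr}\Sigma$. For $\beta_a=0$, one can also delay the gate by two steps. Then $\alpha_k$ is $\cF_{k-2}$-measurable, the means $\mu_j$ in Lemma~\ref{lem:noise} vanish at lags $0$ and $1$, and Theorem~\ref{thm:main} holds without the term $64\omega^2\nu^2$.
\end{remark}

\section{A Matching Lower Bound for the Secant Gate}\label{sec:lower}

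Proposition~\ref{prop:1d} requires large momentum and a limited horizon, and it does not exhibit the factor $G/\delta$. We now remove these restrictions. Fix $L,\delta>0$, $0<\nu\le G$, $0<\omega\le1$, and any $\beta_1,\beta_2,\beta_a\in[0,1)$. We use the gate~\eqref{eq:gate} and assume
\begin{equation}\label{eq:eta}
0<\eta\le c\,\delta(1-\beta_1)\nu^2/G^2
\end{equation}
for a small absolute constant $c$.

The construction has three directions. Noise in a direction $y$ controls the gate. Correlated noise in a direction $x$ uses the gate to push the iterate up a gentle slope. A last coordinate $z$ spends part of the gained height on short, steep descents. We spread $x$ and $y$ over many coordinates so that $\delta$ dominates their denominators. In that regime Adam is known to behave like momentum SGD~\cite{choi}.

\subsection{The objective and the oracle}

Let $N\ge30$ be a large integer, $\varepsilon\in(0,3/N]$, and $\pi_0\in(0,1)$. These are absolute constants chosen below, and $c$ is chosen after them. Set
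\[
\nu_0=\nu/4,\qquad \mu=\pi_0\varepsilon\omega\nu_0/(8N).
\]
Write $\theta=(\theta^x,\theta^y,z)\in\mathbb R^{d_0}\times\mathbb R^{d_0}\times\mathbb R$, $e=(1,\dots,1)/\sqrt{d_0}$, and $x=\ip e{\theta^x}$. For a smooth $1$-periodic function $f$ with $0<f\le G/4$, define
\[
F(\theta)=H\log(1+\exp U),\qquad U=\int_0^{z/H}f(u)\,du-\frac{\mu x}H,\qquad \theta_0=0 .
\]
Then $F>0$ and $\nabla F=\phi\cdot(-\mu e,0,f(z/H))$, where $\phi=1/(1+\exp(-U))$. The gradient has norm at most $G/2$ and Lipschitz constant $O(1/H)$.

We choose $d_0$ and then $H$ large, after all other parameters, so Assumption~\ref{as:smooth} holds. The symbol $o_H(1)$ denotes a quantity that tends to zero as $H\to\infty$, uniformly over times and sample paths.

The noise is $\xi_k=(\xi_k^xe,\xi_k^ye,0)$, so the momentum has the form $m_k=(M_ke,P_ke,m_k^z)$. We use the superscripts $x,y,z$ in the same way for $\tilde g_k$ and $\bar\xi_k$. Call $k\in\{N,2N,\dots\}$ a \emph{pulse time}. For such $k$, let $S_k=\operatorname{sign}P_{k-1}$, with $\operatorname{sign}0=1$, and
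\[
J_k=\mathbf 1\{|P_{k-1}|\ge\varepsilon b\nu_0\},\qquad I_k=J_k\,\mathbf 1\{|P_{k-1}|\ge4\varepsilon|M_{k-1}|\}.
\]
Draw independent uniform signs $r_k'$ at time $k-1$ and $r_k$ at time $k$. Put $\chi_k=S_kr_k$ and
\[
\xi_{k-1}^y=\frac{3\nu_0}Nr_k',\qquad \xi_k^y=\nu_0r_k,\qquad \xi_k^x=\varepsilon\nu_0I_k\chi_k .
\]
All other noise values are zero. The noise is conditionally symmetric and has norm at most $\nu/2$. Hence Assumptions~\ref{as:oracle} and~\ref{as:G} hold with $\sigma=\nu$.

We record three consequences of the construction. First, $\|\tilde g_k\|\le5G$ and $\|s_k\|\le5G\eta/\delta$. Within each of the first two blocks, the entries of $\hat v_k$ are equal and at most $25G^2/d_0$. Thus, for large $d_0$ and beyond a deterministic initial period, the first two blocks of $s_{k+1}$ are
\begin{equation}\label{eq:blocks}
-\frac\eta\delta\big(\rho_k^xM_ke,\ \rho_k^yP_ke\big),\qquad |\rho_k^x-1|,\ |\rho_k^y-1|\le\frac\mu{10G}\le\frac1{10}.
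\end{equation}
Also $\alpha_ka_k^\nabla=o_H(1)$. For large $H$, \eqref{eq:split} therefore gives
\begin{equation}\label{eq:dev}
|\tilde g_k^y-\xi_k^y|\le4\omega\nu_0,\qquad |\tilde g_k^x-\xi_k^x|\le6\varepsilon\omega\nu_0 .
\end{equation}

Second, let $f_k=\partial_zF(\theta_k)>0$. The function $\log\partial_zF$ is $O(1/H)$-Lipschitz, so $|\log(f_j/f_k)|=O(|j-k|/H)$. Since all moving averages have geometrically decaying weights, $\tilde g_k^z=(1+o_H(1))f_k>0$ for all $k$. In particular, $s_k\ne0$ for $k\ge1$. The same argument applies to $\hat m_k^z$ and $\hat v_k^z$. For large $H$ and beyond a deterministic initial period, it gives
\begin{equation}\label{eq:z}
\tfrac23\eta Q(f_k)\le z_k-z_{k+1}\le\tfrac32\eta Q(f_k),\qquad Q(t):=\frac t{t+\delta}.
\end{equation}
All times below lie beyond these initial periods.

Third, the $p_i$ are nonincreasing and sum to one. Hence, at every pulse time $k$,
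\begin{equation}\label{eq:sparse}
\sum_{j\ge1}p_{jN-1}\le\frac1{N-1},\qquad |\bar\xi_{k-2}^y|\le\frac{(1+3/N)\nu_0}{N-1}\le\frac{3\nu_0}N,\qquad |\bar\xi_{k-1}^y|\le\frac{3\nu_0}N .
\end{equation}

\subsection{Drift produced by the gate}

\begin{lemma}[Response of the gate]\label{lem:gate}
If $c$ is small enough in terms of $N$ and $\varepsilon$, and $H$ is large, then every pulse time $k$ satisfies
\[
|t_j|\le N^{-2}\quad(k+2\le j\le k+N-2),\qquad \chi_kt_k\ge J_k-N^{-2},\qquad \E[\chi_kt_{k+1}\mid\cF_{k-1}]\le N^{-2}.
\]
\end{lemma}

\begin{proof}
We have $\kappa_j=\ip{s_j}{\xi_j-\xi_{j-1}}/\|s_j\|^2+o_H(1)$, which proves the first claim.

The difference $\xi_k^y-\xi_{k-1}^y$ has sign $r_k$ and size at least $0.9\nu_0$. By~\eqref{eq:blocks} and the definition of $I_k$,
\[
-\chi_k\ip{s_k}{\xi_k-\xi_{k-1}}\ge\frac{\eta\nu_0}\delta\big(0.81|P_{k-1}|-1.1\,\varepsilon I_k|M_{k-1}|\big)\ge\frac{\eta\nu_0}{2\delta}|P_{k-1}|\ge0 .
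\]
If $J_k=1$, the ratio of this quantity to $\|s_k\|^2$ is at least $\delta\varepsilon b\nu_0^2/(50\eta G^2)\ge\varepsilon/(800c)$. This proves the second claim.

Suppose now that $\chi_k=1$. Since $\gamma_k\ge0$ and $|\bar\xi_{k-1}^y|\le\nu_0$, we have $S_k\tilde g_k^y\ge\nu_0$, and so $S_kP_k\ge\beta_1|P_{k-1}|+b\nu_0$. By~\eqref{eq:dev},
\[
4\varepsilon I_k|M_k|\le\beta_1|P_{k-1}|+28\varepsilon^2b\nu_0\le S_kP_k .
\]
As $\xi_{k+1}=0$, it follows from~\eqref{eq:blocks} that $\ip{s_{k+1}}{\xi_{k+1}-\xi_k}\ge\eta b\nu_0^2/(2\delta)$. Hence $t_{k+1}\le-1+N^{-2}$ for small $c$. If $\chi_k=-1$, we only use $\chi_kt_{k+1}\le1$. The two cases are equally likely given $\cF_{k-1}$, which proves the third claim.
\end{proof}

In the next two proofs, we fix a time $k_0$ and take all expectations conditionally on $\cF_{k_0}$. A pulse time $k$ is \emph{late} if $k-k_0$ exceeds a threshold that depends on neither $k_0$ nor the path. Such a threshold makes negligible the terms with indices up to $k_0$ in each moving average, since those terms are bounded and their weights decay geometrically. The constants in $O(1/N)$ are absolute.

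\begin{lemma}[Frequency of active pulses]\label{lem:active}
There are absolute choices of $N$, $\varepsilon$, and $\pi_0$, with $N$ as large as desired, such that $\PP(I_k=1\mid\cF_{k_0})\ge\pi_0$ at every late pulse time.
\end{lemma}

\begin{proof}
Let $\Gamma=(\sqrt b+\omega)\nu_0$. We first show that
\begin{equation}\label{eq:pilot}
\E|P_{k-1}|\ge c_1\Gamma
\end{equation}
at late pulse times, where $c_1\in(0,1)$ depends only on $N$.

By~\eqref{eq:sparse} and $\gamma_{k-1}\ge0$, we have $r_k'\tilde g_{k-1}^y\ge3\nu_0/N$. With probability $1/2$, $r_k'=\operatorname{sign}P_{k-2}$, and then $|P_{k-1}|\ge3b\nu_0/N$. This shows that $\E J_k\ge1/2$. It also proves~\eqref{eq:pilot} when $b>N^{-3}$.

Assume $b\le N^{-3}$, and omit the superscript $y$. Then
\begin{equation}\label{eq:three}
\tilde g_j=(1+\omega)\xi_j-\omega\bar\xi_{j-1}+\omega t_j(\xi_j-\bar\xi_{j-1}).
\end{equation}
We multiply by $S_k$, sum over $k\le j<k+N$, and take expectations. The first term contributes zero.

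For the third term, we use Lemma~\ref{lem:gate} and~\eqref{eq:sparse}. The index $j=k$ contributes at least $\omega\nu_0(\frac12-O(1/N))$. Since $S_k\bar\xi_k=(1-\beta_a)\nu_0\chi_k+\beta_aS_k\bar\xi_{k-1}$, the index $j=k+1$ contributes at least $-O(\omega\nu_0/N)$. The index $j=k+N-1$ contributes $O(\omega\nu_0/N)$ in absolute value, and so do all remaining indices together.

For the second term, $\E[S_k\bar\xi_{j-1}]=\beta_a^{j-k}\E[S_k\bar\xi_{k-1}]$. Put $\lambda=\beta_a^N$. Separating the signs $r$ from the signs $r'$ gives
\[
\sum_{i=0}^{N-1}\beta_a^i\,|\bar\xi_{k-1}|\le\nu_0(1-\lambda)\beta_a^{N-1}\Big|\sum_{1\le j<k/N}\lambda^{j-1}r_{k-jN}\Big|+\frac{3\nu_0}N .
\]
We have $\beta_a^{N-1}=\lambda+p_N\le\lambda+1/N$. By orthogonality of the signs drawn after $k_0$, the right side has expectation at most $\nu_0(\lambda\sqrt{1-\lambda}+O(1/N))$ for late $k$. Since $\lambda\sqrt{1-\lambda}<0.39$, we conclude that
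\[
\sum_{j=k}^{k+N-1}\E[S_k\tilde g_j]\ge\omega\nu_0\big(0.11-O(1/N)\big).
\]
Each summand has size at most $4\omega\nu_0$ by~\eqref{eq:dev}. Inserting the weights $\beta_1^{k+N-1-j}\in[1-Nb,1]$ therefore changes the sum by at most $4\omega\nu_0/N$. For a large absolute $N$, we obtain
\[
\E|P_{k+N-1}|\ge\E[S_kP_{k+N-1}]\ge\beta_1^N\E|P_{k-1}|+b\omega\nu_0/10 .
\]
Iterating and using $1-\beta_1^N\le Nb$ gives $\E|P_{k-1}|\ge\omega\nu_0/(20N)$ for late $k$.

By~\eqref{eq:dev}, at late times $P_{k-1}$ is within $5\omega\nu_0$ of $\sum_{k_0<j<k}b\beta_1^{k-1-j}\xi_j^y$. This is a sum of independent signs with deterministic coefficients, and its variance is at least $b\nu_0^2/(4N)$. Khintchine's inequality gives $\E|P_{k-1}|\ge\nu_0\sqrt{b/(8N)}-5\omega\nu_0$. Together with the preceding bound, this proves~\eqref{eq:pilot}.

Now let $b$ be arbitrary. Orthogonality and~\eqref{eq:dev} give $\|P_{k-1}\|_{L^2}\le5\Gamma$ and $\|M_{k-1}\|_{L^2}\le7\varepsilon\Gamma$ for late $k$. The Paley--Zygmund and Chebyshev inequalities yield
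\[
\PP\big(|P_{k-1}|\ge c_1\Gamma/2\big)\ge c_1^2/100,\qquad \PP\big(4\varepsilon|M_{k-1}|>c_1\Gamma/2\big)\le(56\varepsilon^2/c_1)^2 .
\]
Take $\pi_0=c_1^2/200$, and choose $\varepsilon\le\min\{3/N,c_1/2\}$ so that the last bound is at most $\pi_0$. Since $c_1\Gamma/2\ge\varepsilon b\nu_0$, the lemma follows.
\end{proof}

\begin{lemma}[Persistent uphill motion]\label{lem:drift}
Almost surely, $\liminf_{T\to\infty}(-x_T/T)\ge\mu\eta/\delta$.
\end{lemma}

\begin{proof}
Consider a block $k_0<j\le k_0+T_0$. Here $O(1)$ denotes a bound independent of $k_0$, $T_0$, and the path. The scalar $\tilde g_j^x$ equals $-\mu\phi(\theta_j)+o_H(1)$ plus the right side of~\eqref{eq:three} evaluated on $\xi^x$. Summed over the block, the first two terms of~\eqref{eq:three} have expectation $O(1)$. For the third, we collect the coefficient of each pulse. Since $\sum_iip_i<\infty$,
\[
\sum_jt_j(\xi_j^x-\bar\xi_{j-1}^x)=\sum_{\text{pulse times }k\text{ in the block}}\varepsilon\nu_0I_k\chi_k\Big(t_k-p_1t_{k+1}-\sum_{i\ge2}p_it_{k+i}\Big)+O(1).
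\]
Lemma~\ref{lem:gate} and~\eqref{eq:sparse} give $\sum_{i\ge2}p_i|t_{k+i}|\le N^{-2}+3/(N-1)$. By Lemma~\ref{lem:gate} again, the summand at $k$ has conditional expectation at least $\varepsilon\nu_0I_k/2$ given $\cF_{k-1}$. Lemma~\ref{lem:active} and the definition of $\mu$ then give
\[
\E\sum_j\tilde g_j^x\ge T_0\Big(\frac{\pi_0\varepsilon\omega\nu_0}{2N}-\mu-o_H(1)\Big)-O(1)=T_0\big(3\mu-o_H(1)\big)-O(1).
\]
The momentum recursion gives $\sum_jM_j=\sum_j\tilde g_j^x+O(1)$, and~\eqref{eq:blocks} gives $x_j-x_{j+1}\ge(\eta/\delta)(M_j-\mu/2)$. For large $H$ and one sufficiently large $T_0$, we therefore have
\[
\E[x_{k_0+1}-x_{k_0+T_0+1}\mid\cF_{k_0}]\ge\mu\eta T_0/\delta
\]
for every $k_0$. The displacements over consecutive blocks are uniformly bounded. The strong law for bounded martingale differences now proves the lemma.
\end{proof}

\subsection{The worst-case floor}

\begin{theorem}[Lower bound for the secant gate]\label{thm:lower}
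There are absolute constants $c,c'>0$ with the following property. Let $L,\delta>0$, $0<\nu\le G$, $\beta_1,\beta_2,\beta_a\in[0,1)$, and $0<\omega\le1$, and let $\eta$ satisfy~\eqref{eq:eta}. There is a problem satisfying Assumptions~\ref{as:smooth}--\ref{as:G} with $\sigma=\nu$ on which CA-Adam with the secant gate almost surely satisfies $F(\theta_k)\to\infty$ and
\[
\liminf_{T\to\infty}\frac1T\sum_{k<T}\|\nabla F(\theta_k)\|^2\ge c'\min\Big\{G^2,\ \omega^2\nu^2\Big(1+\frac G\delta\Big)\Big\}.
\]
\end{theorem}

\begin{proof}
It remains to choose $f$. For a $1$-periodic function $W$, put
\[
\Omega=\int_0^1\frac{du}{Q(f(u))},\qquad [W]=\frac1\Omega\int_0^1\frac{W(u)}{Q(f(u))}\,du .
\]
Let $G_0=G/4$ and $q_*=\min\{1/2,\ \mu^2/(8\delta G_0Q(G_0))\}$. Start with a step function taking values $G_0$ and $f_{\min}>0$ on intervals of lengths proportional to $q_*Q(G_0)$ and $(1-q_*)Q(f_{\min})$. The average $[\,\cdot\,]$ gives these intervals weights $q_*$ and $1-q_*$. Taking $f_{\min}$ small and mollifying, we obtain a smooth $f$ with
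\begin{equation}\label{eq:f}
[fQ(f)]\le\frac{\mu^2}{4\delta},\qquad [f^2]\ge\frac{q_*G_0^2}2=\min\Big\{\frac{G_0^2}4,\ \frac{\mu^2}{16}\Big(1+\frac{G_0}\delta\Big)\Big\}.
\end{equation}

Write $\hat z_k=z_k/H$ and $\phi_k=\phi(\theta_k)$, and let $W\in\{1,f^2\}$. The function $W/Q(f)$ varies by a factor $1+o_H(1)$ over one step. Also $\phi Q(t)\le Q(\phi t)\le Q(t)$ for $\phi\in[0,1]$. For large $H$, \eqref{eq:z} therefore implies
\[
\tfrac12\phi_kW(\hat z_k)\le\frac H\eta\int_{\hat z_{k+1}}^{\hat z_k}\frac{W(u)}{Q(f(u))}\,du\le2W(\hat z_k).
\]
Put $\ell_T=\Omega|z_T|/\eta$. Summing and using periodicity, we get
\begin{equation}\label{eq:riemann}
\tfrac12\sum_{k<T}\phi_kW(\hat z_k)-O(1)\le\ell_T[W]\le2\sum_{k<T}W(\hat z_k)+O(1),
\end{equation}
where $O(1)$ is bounded in $T$. The case $W=1$ gives $\ell_T\le2T+O(1)$. Since $\int_0^1f=\Omega[fQ(f)]$, \eqref{eq:f} yields
\[
HU(\theta_T)=-\mu x_T-\eta\ell_T[fQ(f)]+O(1)\ge-\mu x_T-\frac{\mu^2\eta}{2\delta}T-O(1).
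\]
By Lemma~\ref{lem:drift}, the right side tends to infinity almost surely. Hence $F(\theta_T)\to\infty$ and $\phi_T\to1$.

The left inequality in~\eqref{eq:riemann} with $W=1$ now gives $\liminf\ell_T/T\ge1/2$. The right inequality with $W=f^2$ then gives $\liminf T^{-1}\sum_{k<T}f(\hat z_k)^2\ge[f^2]/4$. Finally, $\|\nabla_k\|\ge\phi_kf(\hat z_k)$, and $\mu$ is an absolute constant times $\omega\nu$. The theorem follows from~\eqref{eq:f}.
\end{proof}

\begin{corollary}[Exact order of the floor]\label{cor:floor}
Fix $L,\delta>0$, $0<\nu\le\sigma\le G$, and $\alpha,\beta_a$ with $0<\alpha(1-\beta_a)\le1$. For the secant gate, let
\[
\Phi(\beta_1,\beta_2)=\limsup_{\eta\to0}\ \sup\ \limsup_{T\to\infty}\frac1T\sum_{k<T}\E\|\nabla F(\theta_k)\|^2,
\]
where the supremum is over all problems, in all dimensions, that satisfy Assumptions~\ref{as:smooth}--\ref{as:G}. Up to absolute constant factors,
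\[
\inf_{\beta_1,\beta_2}\Phi(\beta_1,\beta_2)\asymp\min\Big\{G^2,\ \alpha^2(1-\beta_a)^2\nu^2\Big(1+\frac G\delta\Big)\Big\}.
\]
The same holds if either one of $\beta_1,\beta_2$ is fixed and only the other is optimized.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} and Fatou's lemma give the lower bound for every pair $(\beta_1,\beta_2)$. For the upper bound, note that $\Phi\le G^2$ and $K\le5(1+G/\delta)$. Then let $\beta_1\to1$ in Theorem~\ref{thm:main}(a), or let $\beta_2\to1$ in Theorem~\ref{thm:fixed}.
\end{proof}

\section{Conclusion}

We determined the worst-case order of the noise floor of curvature-aware Adam. The floor comes from the correlation between the gate and the noise that it multiplies. It depends on a directional noise level, and tuning Adam's averaging parameters cannot remove it. Smoothing the gradient difference can remove it, and gives the optimal stochastic rate.

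Some questions remain. The matching lower bound concerns small stepsizes and $\omega\le1$, and it uses high dimension and noise whose law depends on the history. For independent additive noise, we proved the floor $\alpha^2\sigma^2$ only for the simplified recursion with large momentum, over exponentially long horizons. Weight decay and the SOAP and Muon variants of~\cite{source} are not treated here.

\end{document}
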